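# The price of bias reduction for the Box-Cox conditional tail expectation when the second-order parameter is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allouche, El Methni and Girard estimate the Box-Cox conditional tail expectation of order $a$ from the $k$ largest of $n$ independent heavy-tailed observations with index $\gamma$. Their direct estimator is asymptotically unbiased but requires $2a\gamma<1$. Their indirect estimator only requires $a\gamma<1$, but has a bias that they remove with the help of many more order statistics. We determine what can be achieved without this additional information. In a local model where the second-order expansion holds only beyond the level $k/n$, we find the infimum $V(\varepsilon)$ of the asymptotic variances of all estimators whose asymptotic bias is at most $\varepsilon$ times the size of the second-order term, whatever the second-order parameter. At the level $k/n$, a zero bias forces $2a\gamma<1$ and a variance no smaller than that of the direct estimator. As $\varepsilon\to0$, $V(\varepsilon)$ grows logarithmically if $a\gamma=1/2$. If $1/2<a\gamma<1$, it is equivalent to an explicit multiple of $\varepsilon^{-2\omega/(1-\omega)}$, where $\omega=(2/\pi)\arcsin(2a\gamma-1)$. A similar law holds at extreme levels when the second-order parameter is bounded away from zero.

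**Keywords:** Conditional tail expectation, Bias-variance trade-off, Lower bounds, Second-order condition, Hardy spaces.

**MSC classification codes:** 62G32, 62G20, 30H10.

## 1 Introduction

The conditional tail expectation (CTE) of a loss $X$ is its mean beyond the upper $p$-quantile $q(p)$. When $X$ is heavy-tailed with extreme-value index $\gamma>0$, both the existence of the CTE and the asymptotic normality of its empirical version restrict $\gamma$. To relax these restrictions, Allouche, El Methni and Girard [1] consider

$$\mathcal M_a(p)=\mathbb E\big(K_a(X)\mid X>q(p)\big),\qquad K_a(x)=\int_1^x u^{a-1}du,$$

which is finite when $a\gamma<1$ and equals the CTE minus one when $a=1$.

At an intermediate level $k/n$, they compare two estimators built on the $k+1$ largest observations. The direct one is asymptotically unbiased provided that $2a\gamma<1$. The indirect one, computed with the Hill estimator, only needs $a\gamma<1$. Their asymptotic variances are

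$$v^{(D)}=\gamma^2\Big(1+\frac1{1-2a\gamma}\Big),\qquad v^{(I)}=\gamma^2\Big(1+\frac1{(1-a\gamma)^2}\Big).$$

The indirect estimator has a bias which depends on the second-order parameter $\rho<0$. Following [4], this bias is removed in [1] at no cost in variance, by estimating the second-order term from far more than $k$ order statistics (about $n^{0.999}$ in the implementation). The correction thus relies on the second-order expansion being accurate far below the threshold.

Here, we ask how much of the bias can be removed when the expansion is only trusted above the threshold, and at what cost. In particular, is the condition $2a\gamma<1$ a defect of the direct estimator, or is it imposed by unbiasedness?

For the estimation of $\gamma$ with a given $\rho$, optimal kernels are derived in [5], and the variance $\gamma^2(1-\rho)^2/\rho^2$ needed to cancel the bias is identified in [8]. Kernel corrections for the CTE are studied in [6]. Minimax bounds over nonparametric neighbourhoods of the Pareto law are established in [9], and a local lower bound for confidence sets for $\gamma$ with unknown $\rho$ appears in [11]. To our knowledge, the least variance compatible with a prescribed bias over a whole range of $\rho$ has not been determined, either for $\mathcal M_a$ or for $\gamma$.

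We show that this variance is the value of an extremal problem in a Hardy space. The lower bound holds for all estimators in a local model (Theorem 1), and it is approached by combining the estimators of [1] at negative Box-Cox orders (Theorem 2). At the intermediate level, it also holds in the fixed-distribution asymptotics of [1], for scale-equivariant functions of the $k+1$ largest observations (Corollary 1). We then solve the extremal problem at zero bias (Theorem 3) and find its asymptotic behaviour, with exact constants, as the bias tends to zero (Theorems 4 and 5).

Several ideas are borrowed. Information inequalities are used for bias-variance trade-offs in [7, 12], and the local model is in the spirit of [9]. Power laws governed by harmonic measure are classical in analytic continuation [15]. The arcsine exponent itself occurs in the work of Brown and Grabovsky [3] on the extrapolation of completely monotone functions with $L^2$ errors. Our constraint is uniform, and we obtain the constant with a device from the theory of Chebyshev polynomials on real sets [14].

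The framework is set in Section 2. The results are stated in Section 3 and illustrated on the CTE in Section 4. All proofs are gathered in Appendix A.

## 2 Statistical framework

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent positive random variables with a common continuous distribution, and let $U(t)=q(1/t)$. Throughout, $b=a\gamma<1$, and $k=k_n$ satisfies $k\to\infty$ and $k/n\to0$. The assumptions of [1] are the second-order condition

$$\frac{\log U(ty)-\log U(t)-\gamma\log y}{A(t)}\to K_\rho(y)\quad\text{as }t\to\infty,\text{ for all }y>0,\tag{1}$$

with $\rho<0$, together with

$(\mathbf C_1)$ $\sqrt k\,A(n/k)\to\lambda\in\mathbb R$.

The Hall-Welsh class is the case where $A(t)$ is equivalent to a nonzero multiple of $t^\rho$.

Let $p_n$ be the level of interest and $d_n=k/(np_n)$. In the *intermediate case*, $d_n=1$ and we set $r_n=\sqrt k$. In the *extreme case*, we set $r_n=\sqrt k/\log d_n$ and always assume

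$(\mathbf C_2)$ $d_n\to\infty$ and $r_n\to\infty$.

As in [1], the error of an estimator $T_n$ is normalized as

$$Z_n=r_n\,\frac{T_n-\mathcal M_a(p_n)}{1+a\mathcal M_a(p_n)}.$$

**Local model.** Fix $\gamma$, and put $s_n=\log(n/k)$ and $S_i=\gamma^{-1}\log X_i-s_n$. For a bounded function $\phi$, let $P_{n,\phi}$ be the law of the sample when the $S_i$ have hazard rate $1-\phi(s)/(\gamma\sqrt k)$ on $(-s_n,\infty)$. Thus $P_{n,0}$ is the strict Pareto model. We use the directions

$$\phi_-(s)=e^s\mathbb 1\{s<0\},\qquad \phi_\rho(s)=e^{\rho s}\mathbb 1\{s\ge0\},\quad\rho\le0 .$$

The direction $\phi_-$ changes the scale of the tail, and $\phi_0$ changes its index. For $\rho<0$, the direction $\lambda\phi_\rho$ produces a second-order term equivalent to $\lambda k^{-1/2}(kt/n)^\rho$ for $t>n/k$, and leaves the distribution unchanged below the threshold.

The asymptotic biases in [1] are proportional to $\lambda$, which motivates the next definition.

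**Definition 1.** Let $\varepsilon\ge0$ and $\mathcal R\subset(-\infty,0)$. A sequence of estimators belongs to $\mathcal T(\varepsilon,\mathcal R)$ if, for all $t\in[-1,1]$, $Z_n$ converges in distribution

- under $P_{n,t\phi_-}$ and $P_{n,t\phi_0}$, to centered laws;
- under $P_{n,t\phi_\rho}$, for each $\rho\in\mathcal R$, to a law whose mean is at most $\varepsilon|t|$ in absolute value.

Its *asymptotic variance* is the variance of the limit under $P_{n,0}$.

These estimators may be arbitrary functions of the whole sample, and their limits need not be Gaussian.

**An extremal problem.** Let $\mathcal H$ be the Hardy space of the functions $g(z)=\int_0^\infty\chi(s)e^{-zs}ds$, $\operatorname{Re}z>1/2$, where $\chi$ is real and

$$\|g\|^2=\int_0^\infty\chi^2(s)e^{-s}ds=\frac1{2\pi}\int_{\mathbb R}|g(1/2+iy)|^2dy<\infty .$$

For $\rho\le0$, the value $g(1-\rho)$ is the inner product of $g$ with $1/(z-\rho)$. In particular, $|g|\le\|g\|$ on $[1,\infty)$.

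In the intermediate case, put $m_-=1$ and $m(z)=1/(z-b)$. In the extreme case, put $m_-=0$, $m(1)=1$ and $m(z)=0$ for $z>1$. With $\inf\emptyset=\infty$, define

$$V(\varepsilon,\mathcal R)=\gamma^2\inf\Big\{m_-+\|g\|^2:\ g\in\mathcal H,\ g(1)=m(1),\ \sup_{\rho\in\mathcal R}|(g-m)(1-\rho)|\le\varepsilon\Big\}.\tag{2}$$

We write $V(\varepsilon)$ when $\mathcal R=(-\infty,0)$.

## 3 Asymptotic results

Paragraph 3.1 shows that (2) is the bias-variance frontier. It is evaluated at the intermediate level in Paragraph 3.2 and at extreme levels in Paragraph 3.3.

### 3.1 The bias-variance frontier

**Theorem 1 (Lower bound).** *Let $a\gamma<1$. In both the intermediate and the extreme cases, every sequence in $\mathcal T(\varepsilon,\mathcal R)$ has asymptotic variance at least $V(\varepsilon,\mathcal R)$.*

To approach the bound, introduce for $j=0,1,\dots$

$$H_j=\frac1k\sum_{i=1}^kK_{-j}\Big(\frac{X_{n-i+1,n}}{X_{n-k,n}}\Big),\qquad R_j=(1+jH_0)H_j-H_0 .$$

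Here $H_0$ is the Hill estimator, and the $H_j$ are the statistics behind the mean-of-order-$p$ estimators [2]. The quantity $R_j$ is the normalized gap between the direct and indirect estimators of [1] at the order $-j$. The indirect estimator at the order $a$ is

$$I_n(\hat\gamma)=\frac{K_a(X_{n-k,n}\,d_n^{\hat\gamma})+\hat\gamma}{1-a\hat\gamma}.$$

Given continuous functions $c_1,\dots,c_J$, let $Q_n=\sum_{j=1}^Jc_j(H_0)R_j$ and

$$T_n=\begin{cases}I_n(H_0)+\{1+aI_n(H_0)\}\,Q_n&\text{in the intermediate case,}\\ I_n(H_0+Q_n)&\text{in the extreme case.}\end{cases}\tag{3}$$

**Theorem 2 (Sharpness).** *Let $\varepsilon,\delta>0$, and let $\Gamma$ be a compact subset of $\{\gamma>0:a\gamma<1\}$. In the extreme case, assume $\sup\mathcal R<0$. There exist $J$ and $c_1,\dots,c_J$ such that, for all $\gamma\in\Gamma$, the estimator (3) belongs to $\mathcal T(\varepsilon,\mathcal R)$ and has asymptotic variance $v\le V(\varepsilon,\mathcal R)+\delta$. Moreover, under (1) and $(\mathbf C_1)$,*

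$$Z_n\xrightarrow{d}\mathcal N(\lambda\mu(\rho),v),\qquad\text{where }\sup_{\rho\in\mathcal R}|\mu(\rho)|\le\varepsilon .$$

The next result expresses the lower bound without reference to the local model. An estimator is called scale-equivariant if multiplying the data by $\sigma>0$ turns $T$ into $\sigma^aT+K_a(\sigma)$.

**Corollary 1 (Fixed distributions, intermediate level).** *Fix $\gamma$ with $a\gamma<1$. Let $T_k$ be a scale-equivariant function of the $k+1$ largest observations which does not otherwise depend on $n$. Suppose that $Z_n\xrightarrow{d}\mathcal N(\lambda\mu(\rho),v)$ for every Hall-Welsh distribution with index $\gamma$ and every intermediate sequence satisfying $(\mathbf C_1)$, where $\mu(\rho)\to0$ as $\rho\uparrow0$. Then $v\ge V(\sup_{\rho<0}|\mu(\rho)|)$.*

These assumptions are met by the Hill-based indirect estimator, by the direct estimator when $2a\gamma<1$, and by (3). The reduced-bias estimators of [1] do not contradict the bound, since they draw their correction from observations below the threshold.

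### 3.2 Intermediate level

The indirect estimator corresponds to $g(z)=m(1)/z$, which is the unique minimizer in (2) when the bias is unconstrained. Its worst-case bias is

$$\varepsilon_I=\sup_{z\ge1}\frac{|b|(z-1)}{(1-b)z(z-b)}=\frac{|b|}{(1-b)(1+\sqrt{1-b})^2}.$$

Hence $V(\varepsilon)=v^{(I)}$ for $\varepsilon\ge\varepsilon_I$, and $V(\varepsilon)>v^{(I)}$ for $\varepsilon<\varepsilon_I$: every reduction of the worst-case bias costs variance. Let us first consider its complete removal.

**Theorem 3 (Zero bias, intermediate level).** *Let $b=a\gamma<1$.*

*(i) If $\mathcal R=\{\rho_1,\dots,\rho_N\}$ and $\rho_0=0$, then*

$$V(0,\mathcal R)=\gamma^2\Big(1+\frac{1-\Pi^2}{1-2b}\Big),\qquad\Pi=\prod_{i=0}^N\frac{b-\rho_i}{1-b-\rho_i},$$

*the value at $b=1/2$ being obtained by continuity.*

*(ii) If $\mathcal R$ has a limit point in $(-\infty,0]$, then $V(0,\mathcal R)=v^{(D)}$ when $2b<1$, and $V(0,\mathcal R)=\infty$ otherwise.*

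The formula in (i) gives $v^{(I)}$ when $N=0$ and $v^{(D)}$ when $\Pi=0$. By (ii) and Corollary 1, neither the condition $2a\gamma<1$ nor the variance in [1, Theorem 1] can be improved by an unbiased estimator of the kind considered in that corollary.

To describe the frontier near zero bias, define for $x\in(0,1)$

$$\omega(x)=\frac2\pi\arcsin x,\qquad p_x(\eta)=\frac{x\sqrt{1-x^2}}{2\arccos(x)\,(\eta^2+x^2)\sqrt{1+\eta^2}},\qquad C(x)=\exp\Big(-\int_{\mathbb R}p_x\log(2\pi p_x)\Big).$$

The function $p_x$ is a probability density on $\mathbb R$.

**Theorem 4 (Arcsine law, intermediate level).** *Let $0<b<1$, $x=|2b-1|$ and $\omega=\omega(x)$. As $\varepsilon\to0$:*

*(i) if $b<1/2$,*

$$v^{(D)}-V(\varepsilon)\sim2\gamma^2(1+\omega)\Big(\frac{1-\omega}{C(x)}\Big)^{\frac{1-\omega}{1+\omega}}\Big(\frac\varepsilon4\Big)^{\frac{2\omega}{1+\omega}};$$

*(ii) if $b=1/2$,*

$$V(\varepsilon)=\frac{4\gamma^2}\pi\log\frac1\varepsilon+O(1);$$

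*(iii) if $b>1/2$,*

$$V(\varepsilon)\sim2\gamma^2\,C(x)\,\{2x(1-x^2)\}^{-\frac2{1-\omega}}\Big(\frac4\varepsilon\Big)^{\frac{2\omega}{1-\omega}}.$$

Beyond the threshold $2a\gamma=1$, the bias can thus be made arbitrarily small, simultaneously for all $\rho<0$, while keeping a Gaussian limit at rate $\sqrt k$. It cannot be cancelled.

### 3.3 Extreme level

In the extreme case, the bias cannot be made uniformly small if $\rho$ may approach zero. Indeed, $g$ is continuous at $1$, so that $V(\varepsilon)=\infty$ for $\varepsilon<1$. We therefore keep $\rho$ away from zero.

**Theorem 5 (Arcsine law, extreme level).** *Let $a\gamma<1$, $\bar\rho<0$, $x=1/(1-2\bar\rho)$ and $\omega=\omega(x)$. In the extreme case, as $\varepsilon\to0$,*

$$V\big(\varepsilon,(-\infty,\bar\rho]\big)\sim\gamma^2\,\frac{C(x)}{2x}\Big(\frac2\varepsilon\Big)^{\frac{2\omega}{1-\omega}}.$$

This frontier does not depend on the Box-Cox order $a$.

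## 4 Illustration on the CTE

Take $a=1$. Table 1 reports the orders given by Theorem 4 for the five indices used in the simulation study of [1].

| $\gamma$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Quantity | $v^{(D)}-V(\varepsilon)$ | $v^{(D)}-V(\varepsilon)$ | $V(\varepsilon)$ | $V(\varepsilon)$ | $V(\varepsilon)$ |
| Order | $\varepsilon^{0.74}$ | $\varepsilon^{0.42}$ | $\log(1/\varepsilon)$ | $\varepsilon^{-0.71}$ | $\varepsilon^{-2.88}$ |

Table 1: Behaviour of the frontier for the CTE at the intermediate level as $\varepsilon\to0$ (exponents are rounded).

When $\gamma=3/4$, one has $\omega=1/3$ and $V(\varepsilon)$ is of order $1/\varepsilon$, so that halving a small worst-case bias doubles the variance. The same order holds at extreme levels for $\bar\rho=-1/2$.

In [1, Section 5], the CTE is also estimated by transforming back an estimator of $\mathcal M_{1/2}$. Any such procedure is an estimator of $\mathcal M_1$, so Theorem 1 applies to it with $a=1$. Passing through a smaller Box-Cox order cannot move the frontier.

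## 5 Conclusion

When the second-order expansion is only available beyond the level $k/n$, the indirect and direct estimators of [1] are the two ends of the bias-variance frontier at that level. The direct end exists exactly when $2a\gamma<1$, and the frontier approaches it, or diverges, according to an arcsine law. These results concern the mean and the variance of limit distributions. Their accuracy for moderate $k$ is not studied here.

## A Appendix: Proofs

Three lemmas are established in Paragraph A.1. The results of Section 3 are derived from them in Paragraph A.2.

### A.1 Preliminary results

We start with the local asymptotic normality of the model. Let $\langle\phi,\chi\rangle=\int_{\mathbb R}\phi\chi e^{-s}ds$ and $\Phi_n(s)=\int_{-s_n}^s\phi$.

**Lemma 1.** *Let $\phi$ be a finite linear combination of $\phi_-$ and of the $\phi_\rho$, $\rho\le0$. Under $P_{n,0}$,*

$$\log\frac{dP_{n,\phi}}{dP_{n,0}}=\Delta_n(\phi)-\frac{\langle\phi,\phi\rangle}{2\gamma^2}+o_P(1),\qquad\Delta_n(\phi)=\frac1{\gamma\sqrt k}\sum_{i=1}^n(\Phi_n-\phi)(S_i),$$

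*and $\Delta_n(\phi)\xrightarrow{d}\mathcal N(0,\langle\phi,\phi\rangle/\gamma^2)$.*

**Proof.** The log-likelihood ratio is

$$\sum_{i=1}^n\Big\{\frac{\Phi_n(S_i)}{\gamma\sqrt k}+\log\Big(1-\frac{\phi(S_i)}{\gamma\sqrt k}\Big)\Big\}=\Delta_n(\phi)-\frac{1+O(k^{-1/2})}{2\gamma^2k}\sum_{i=1}^n\phi^2(S_i).$$

Under $P_{n,0}$, $S_1$ has density $(k/n)e^{-s}$ on $(-s_n,\infty)$. Integration by parts yields $\mathbb E\Phi_n(S_1)=\mathbb E\phi(S_1)$ and $\mathbb E\Phi_n^2(S_1)=2\mathbb E(\Phi_n\phi)(S_1)$. Hence $(\Phi_n-\phi)(S_1)$ is centered, with variance $\mathbb E\phi^2(S_1)=(k/n)(\langle\phi,\phi\rangle+o(1))$.

Both $\phi$ and $\Phi_n$ are $O(e^s)$ for $s<0$ and $O(1+s)$ for $s\ge0$, so their fourth moments are $O(k/n)$. Lyapunov's theorem and Chebyshev's inequality conclude the proof. ∎

The second lemma treats fixed and local distributions together. A sequence of tail quantile functions $U_n$ is said to satisfy $(\mathbf L)$ with parameters $(h,\lambda,\rho)$, $\rho<0$, if

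$$\log U_n(ne^u/k)-\log U_n(n/k)=\gamma u+k^{-1/2}\{\Psi(u)+o(1)(1+|u|)\}\tag{$\mathbf L$}$$

uniformly in $u\ge-1$, where $\Psi$ is Lipschitz, $\Psi(0)=0$ and $\Psi'(u)=h+\lambda e^{\rho u}$ for $u>0$.

Under (1) and $(\mathbf C_1)$, this holds with $h=0$. Indeed, the convergence in (1) is locally uniform, and for $\rho<0$ it is uniform on $y\ge1$ by Drees' inequality [10, (3.2.7)].

Under $P_{n,\phi}$, the upper quantile of $S_1$ of order $(k/n)e^{-u}$ solves $s-\Phi_n(s)/(\gamma\sqrt k)=u$. Therefore

$$\log U_n(ne^u/k)=\gamma(s_n+u)+k^{-1/2}\Big\{\int_{-\infty}^u\phi+o(1)(1+|u|)\Big\}.\tag{4}$$

Thus $(\mathbf L)$ holds with $(h,\lambda)=(0,0)$, $(t,0)$ and $(0,t)$ for $\phi=t\phi_-$, $t\phi_0$ and $t\phi_\rho$ respectively.

Put $\Lambda(g)=hg(1)+\lambda g(1-\rho)$, $L_n=\log K_a^{-1}(\mathcal M_a(p_n))$ and $\psi(\gamma)=\log K_a^{-1}(\gamma/(1-a\gamma))$, so that $\psi'(\gamma)=1/(1-b)$. We shall use the identity

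$$\frac{K_a(e^{l'})-K_a(e^l)}{1+aK_a(e^l)}=K_a(e^{l'-l}),\tag{5}$$

whose right-hand side is equivalent to $l'-l$ as $l'-l\to0$.

**Lemma 2.** *Assume $(\mathbf L)$ and $b<1$.*

*(i) $L_n=\log U_n(n/k)+\gamma\log d_n+\psi(\gamma)+r_n^{-1}(\Lambda(m)+o(1))$.*

*(ii) The variables $\xi_-=\sqrt k\log\{X_{n-k,n}/U_n(n/k)\}$ and $\xi_j=\sqrt k\{(1+j\gamma)H_j-\gamma\}$, $0\le j\le J$, are jointly asymptotically Gaussian. In the limit, $\xi_-$ is $\mathcal N(0,\gamma^2)$ and independent of the others. With $e_j(z)=1/(z+j\gamma)$, the limit of $\xi_j$ has mean $\Lambda(e_j)$, and the limiting covariances are $\gamma^2$ times the inner products of the $e_j$ in $\mathcal H$.*

**Proof.** (i) One has $\mathcal M_a(p)=\int_0^\infty K_a(U_n(e^u/p))e^{-u}du$, and the mean $K_a^{-1}(\int K_a(\cdot)e^{-u}du)$ is homogeneous of degree one. In the intermediate case, since $b<1$, $(\mathbf L)$ and dominated convergence give

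$$\int_0^\infty K_a\Big(\frac{U_n(ne^u/k)}{U_n(n/k)}\Big)e^{-u}du=\frac\gamma{1-b}+k^{-1/2}\Big(\int_0^\infty\Psi(u)e^{-(1-b)u}du+o(1)\Big).$$

The last integral equals $\Lambda(m)/(1-b)$, and the derivative of $\log K_a^{-1}$ at $\gamma/(1-b)$ is $1-b$. This proves the claim.

In the extreme case, $(\mathbf L)$ gives, uniformly in $u\ge0$,

$$\log\frac{U_n(e^u/p_n)}{U_n(n/k)}=\gamma\log d_n+r_n^{-1}(h+o(1))+\gamma u+O\Big(\frac{1+u}{\sqrt k}\Big).$$

The first two terms factor out. The last one contributes $O(k^{-1/2})=o(1/r_n)$ to $L_n$, and $\Lambda(m)=h$.

(ii) Write $X_i=U_n(Y_i)$ with standard Pareto variables $Y_i$, and let $D_n=\log Y_{n-k,n}-s_n$. Then $\sqrt kD_n\xrightarrow{d}\mathcal N(0,1)$, and $(\mathbf L)$ gives $\xi_-=\gamma\sqrt kD_n+o_P(1)$.

By Rényi's representation, the logarithms of the $k$ largest $Y_i$ are, up to their order, $s_n+D_n+E_i$, where the $E_i$ are independent standard exponential variables, independent of $D_n$. Since $\Psi$ is Lipschitz, the log-excesses of the $X_i$ are

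$$\gamma E_i+k^{-1/2}\{\Psi(E_i)+o_P(1)(1+E_i)\},$$

uniformly in $i$. The first two derivatives of $u\mapsto K_{-j}(e^u)$ are bounded on $[0,\infty)$. Taylor's formula and the law of large numbers thus yield

$$H_j=\frac1k\sum_{i=1}^kK_{-j}(e^{\gamma E_i})+k^{-1/2}\big\{\mathbb E\big(e^{-j\gamma E_1}\Psi(E_1)\big)+o_P(1)\big\}.$$

The expectation equals $\Lambda(e_j)/(1+j\gamma)$. The variables $(1+j\gamma)K_{-j}(e^{\gamma E_1})$ have mean $\gamma$ and covariances $\gamma^2/(1+(j+l)\gamma)$, as required. The central limit theorem ends the proof. ∎

The last lemma is the analytic core of Theorems 4 and 5. Let $H^2$ be the Hardy space of $\{\operatorname{Re}\zeta>0\}$, restricted to functions that are real on the real axis, and let $\|f\|_2^2=(2\pi)^{-1}\int|f(i\eta)|^2d\eta$. Fix $x\in(0,1)$ and $\omega=\omega(x)$. We consider two classes of functions:

- for $\iota=0$, the functions $f\in H^2$, with $\ell(f)=f(x)$;
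- for $\iota=1$, the functions such that $f-r/(\zeta-x)\in H^2$ for some real $r$, with $\ell(f)=r/\{2x(1-x^2)\}$.

In each class, put

$$\mathcal S(N)=\sup\{\ell(f):\ \|f\|_2\le N,\ |f|\le1\text{ on }[1,\infty)\}.$$

**Lemma 3.** *For $\iota\in\{0,1\}$, one has $\mathcal S(N)\sim2^{-\omega}\{N^2/C(x)\}^{(1-\omega)/2}$ as $N\to\infty$. The same holds under the additional constraint $f(1)=0$.*

**Proof.** The map $\zeta=\sin w$ sends the strip $\Sigma=\{0<\operatorname{Re}w<\pi/2\}$ conformally onto the half-plane slit along $[1,\infty)$. With $y=\operatorname{Im}w$, the left side is sent to $i\sinh y$ and the right side to $\cosh y$.

Let $w_0=\arcsin x$. The Poisson kernels of the left and right sides at $w_0$ are

$$\frac1\pi\,\frac{\sin2w_0}{\cosh2y\mp\cos2w_0},\tag{6}$$

with masses $1-\omega$ and $\omega$. In the variable $\eta=\sinh y$, the left one becomes $(1-\omega)p_x(\eta)d\eta$.

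The function $B(w)=\sin(w-w_0)/\sin(w+w_0)$ has modulus one on the lines $\operatorname{Re}w\in\{0,\pi/2,\pi\}$, and in both classes

$$\ell(f)=\lim_{w\to w_0}f(\sin w)B(w)^\iota .$$

Finally, put $\sigma=(2\pi p_x)^{1/2}$. Then $(2\pi)^{-1}\int\sigma^2=1$ and $\int p_x\log\sigma=-\frac12\log C(x)$.

*Upper bound.* Rational functions are dense in $H^2$, and convergence in $H^2$ is uniform on $[1,\infty)$. We may therefore assume that $f$ is rational, and also that $\ell(f)>0$.

Let $\mathcal G(\xi)=\log|\xi+\sqrt{\xi^2-1}|\ge0$ be the Green function of $[-1,1]$ with pole at infinity. It is subharmonic on $\mathbb C$, vanishes on $[-1,1]$, and satisfies $|e^{\mathcal G(\xi)}-2|\xi||\le1$. The function

$$u(w)=\mathcal G(f(\sin w))+\iota\log|B(w)|$$

is bounded and subharmonic in $\Sigma$, the singularity at $w_0$ being removable. It vanishes on the right side, where $f$ takes values in $[-1,1]$. Moreover, $e^{u(w_0)}\ge2\ell(f)-1$. Poisson's inequality gives

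$$u(w_0)\le(1-\omega)\int p_x(\eta)\log(1+2|f(i\eta)|)\,d\eta .$$

Now $1+2|f|\le(2|f|+\sqrt N\sigma)\max\{1,1/(\sqrt N\sigma)\}$. The logarithm of the last factor has $p_x$-integral $o(1)$ as $N\to\infty$, by dominated convergence. By Jensen's inequality,

$$\int p_x\log\frac{2|f|+\sqrt N\sigma}\sigma\le\frac12\log\Big(\frac1{2\pi}\int(2|f|+\sqrt N\sigma)^2\Big)\le\log(2N+\sqrt N).$$

Thus $u(w_0)\le(1-\omega)\{\log(2N)-\frac12\log C(x)\}+o(1)$, uniformly in $f$. This is the upper bound.

*Lower bound.* We work on the double strip $\{0<\operatorname{Re}w<\pi\}$. A meromorphic function on this strip which is invariant under $w\mapsto\pi-w$ is a meromorphic function of $\sin w$ on the half-plane.

Consider the Poisson integral on the double strip with boundary values $\log\sigma(\sinh y)$ on the left and $-\log\sigma(\sinh y)$ on the right. It is even in $y$ and is $O(1+|y|)$. By antisymmetry, it vanishes on the middle line. Write it as $\log|W|$, with $W$ holomorphic and positive on the real axis. Applying Poisson's formula in $\Sigma$ gives

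$$W(w_0)=C(x)^{-(1-\omega)/2}.$$

For $\kappa>0$, introduce the entire function

$$D_\kappa(s)=e^{\kappa s^2}\,\frac s{s+\kappa}\cdot\frac{1-e^{-(s+\kappa)/\kappa^2}}{1+e^{-1/\kappa}}.$$

It has the following properties:

- $D_\kappa(0)=0$;
- $|D_\kappa(s)|\le e^{\kappa(\operatorname{Re}s)^2}$ for $\operatorname{Re}s\ge0$;
- for fixed $\kappa$, $D_\kappa(s)=O(e^{-\kappa(\operatorname{Im}s)^2})$ on $|\operatorname{Re}s|\le\pi/2$;
- $D_\kappa(s)\to1$ as $\kappa\to0$, for each $s>0$.

For $\tau>0$, define

$$\Theta(w)=\tfrac12e^{\tau(\pi/2-w)}\,W(w)\,D_\kappa(\pi/2-w)\,B(w)^{-\iota},\qquad f(\sin w)=\Theta(w)+\Theta(\pi-w).$$

The only possible pole of $\Theta$ in the double strip is $w_0$, and $\Theta$ decays faster than any exponential in $|y|$. Hence $f$ belongs to the class under study. On the middle line, $|\Theta|\le1/2$ and $\Theta(\pi/2)=0$. It follows that $|f|\le1$ on $[1,\infty)$ and $f(1)=0$.

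For fixed $\kappa$, as $\tau\to\infty$,

$$\|f\|_2\le\tfrac12e^{\tau\pi/2+\kappa\pi^2/4}+o(1),\qquad\ell(f)=\tfrac12e^{(1-\omega)\tau\pi/2}\,W(w_0)\,D_\kappa(\pi/2-w_0)+o(1).$$

Choose $\tau$ such that $\frac12e^{\tau\pi/2+\kappa\pi^2/4}=N-1$. Letting $N\to\infty$ and then $\kappa\to0$ gives the lower bound. ∎

### A.2 Proofs of main results

**Proof of Theorem 1.** Assume that the asymptotic variance $v$ is finite. Let $\mathcal D$ consist of $\phi_-$, $\phi_0$ and the $\phi_\rho$ for $\rho$ in a countable dense subset of $\mathcal R$. Put $\dot m(\phi_-)=m_-$ and $\dot m(\phi_\rho)=m(1-\rho)$ for $\rho\le0$.

Let $Z_n^\phi$ be the normalized error computed with the target under $P_{n,\phi}$. By (4), (5) and Lemma 2(i), for $\phi\in\mathcal D$,

$$Z_n^{t\phi}=(1+o(1))\{Z_n^0-t\dot m(\phi)+o(1)\},$$

where the $o(1)$ terms are deterministic.

By Lemma 1 and a diagonal argument, there is a subsequence along which $(Z_n^0,(\Delta_n(\phi))_{\phi\in\mathcal D})$ converges under $P_{n,0}$ to some $(Z,(\Delta(\phi))_{\phi\in\mathcal D})$. Here $Z$ is centered with variance $v$, and $\Delta$ is a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle/\gamma^2$.

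Le Cam's third lemma [16, Theorem 6.6] shows that the limit law of $Z_n^{t\phi}$ under $P_{n,t\phi}$ has mean

$$\mathbb E\Big[Z\exp\Big(t\Delta(\phi)-\frac{t^2\langle\phi,\phi\rangle}{2\gamma^2}\Big)\Big]-t\dot m(\phi).$$

This function of $t$ vanishes at zero. Since $Z$ is square-integrable, it is differentiable there, with derivative $\mathbb E(Z\Delta(\phi))-\dot m(\phi)$. By Definition 1, the derivative is zero for $\phi_-$ and $\phi_0$, and at most $\varepsilon$ in absolute value for the other elements of $\mathcal D$.

Extend $\Delta$ to the closed span of $\mathcal D$ in $L^2(e^{-s}ds)$. The orthogonal projection of $Z$ on its range can be written $\gamma^2\Delta(\chi)$. Then $\mathbb E(Z\Delta(\phi))=\langle\chi,\phi\rangle$ and $v\ge\gamma^2\langle\chi,\chi\rangle$.

Let $g(z)=\int_0^\infty\chi(s)e^{-zs}ds$, so that $\langle\chi,\phi_\rho\rangle=g(1-\rho)$. By continuity, $g$ satisfies all the constraints in (2). Since $\phi_-$ has unit norm and is supported on the negative half-line,

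$$\langle\chi,\chi\rangle\ge\langle\chi,\phi_-\rangle^2+\|g\|^2=m_-+\|g\|^2 .$$

Hence $v\ge V(\varepsilon,\mathcal R)$. ∎

**Proof of Theorem 2.** Assume $(\mathbf L)$. The delta method gives $\sqrt kR_j=\xi_j-\xi_0/(1+j\gamma)+o_P(1)$. Moreover, when $a\hat\gamma<1$,

$$I_n(\hat\gamma)=K_a\big(X_{n-k,n}\,d_n^{\hat\gamma}\,e^{\psi(\hat\gamma)}\big).$$

By (5) and Lemma 2(i), in both cases,

$$Z_n=m_-\xi_-+m(1)\xi_0+\sum_{j=1}^Jc_j(\gamma)\Big(\xi_j-\frac{\xi_0}{1+j\gamma}\Big)-\Lambda(m)+o_P(1).$$

Put $g_j=e_j-e_0/(1+j\gamma)$ and $g=m(1)e_0+\sum_jc_j(\gamma)g_j$. Since $g(1)=m(1)$, Lemma 2(ii) yields

$$Z_n\xrightarrow{d}\mathcal N\big(\lambda\,(g-m)(1-\rho),\ \gamma^2(m_-+\|g\|^2)\big).$$

This covers both the local sequences and the fixed distributions. It remains to choose the coefficients.

The functions $e^{-j\gamma s}$, $j\ge0$, span a dense subspace of $L^2((0,\infty),e^{-s}ds)$, by Weierstrass' theorem. The $e_j$ therefore span a dense subspace of $\mathcal H$. The $g_j$ are their orthogonal projections on $\{g:g(1)=0\}$, so they span a dense subspace of this hyperplane.

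The function $\varepsilon\mapsto V(\varepsilon,\mathcal R)$ is finite on $(0,\infty)$. This follows from Theorems 4 and 5, whose proofs do not use the present result, or from the choice $g=m$ in the intermediate case with $b<1/2$. Being convex, it is continuous. Since $|g|\le\|g\|$ on $[1,\infty)$, for each $\gamma$ some finite vector of coefficients gives a worst-case bias smaller than $\varepsilon$ and a variance smaller than $V(\varepsilon,\mathcal R)+\delta$.

The same vector works in a neighbourhood of $\gamma$. Indeed, its worst-case bias and its variance are continuous in $\gamma$, and $V$ is lower semicontinuous in $\gamma$. Only the intermediate case requires an argument for the last point. If $g$ is admissible for $(b',\varepsilon)$ and $\theta=(1-b)^{-1}-(1-b')^{-1}$, then $g+\theta/z$ is admissible for $(b,\varepsilon+2|\theta|)$, and continuity in $\varepsilon$ applies.

Both requirements are convex in the coefficients. A finite cover of $\Gamma$ and a continuous partition of unity thus provide the functions $c_j$. ∎

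**Proof of Corollary 1.** We show that, in the local model, the normalized error of $T_k$ converges to $\mathcal N(t\mu(\rho),v)$ in the direction $t\phi_\rho$, $\rho<0$, and to $\mathcal N(0,v)$ in the direction $t\phi_-$. The proof of Theorem 1 then produces $g\in\mathcal H$ with $v\ge\gamma^2(1+\|g\|^2)$ and $(g-m)(1-\rho)=\mu(\rho)$ for a dense set of $\rho$. Letting $\rho\uparrow0$ gives $g(1)=m(1)$, and the corollary follows.

Fix $\rho<0$ and $t\neq0$. Let $F$ be a distribution under which $\gamma^{-1}\log X$ has hazard rate $1-\operatorname{sign}(t)e^{\rho s}/\gamma$ for large $s$. It belongs to the Hall-Welsh class. Define $s(k)$ by $e^{\rho s(k)}=|t|/\sqrt k$, and let

$$n(k)=\big\lceil k/\{1-F(e^{\gamma s(k)})\}\big\rceil .$$

Setting $k_n=k$ for $n(k)\le n<n(k+1)$ gives an intermediate sequence that satisfies $(\mathbf C_1)$ with $\lambda=t$.

We compare the $n(k)$ variables $\gamma^{-1}\log X_i-s(k)$, drawn under $F$, with the $S_i$ in the local model with the same $k$ and direction $t\phi_\rho$. In both samples, the points larger than $-k^{-1/4}$ include the $k+1$ largest ones with probability tending to one. They form a binomial process whose total variation distance to the Poisson process with the same intensity is at most the exceedance probability [13], which tends to zero.

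The ratio of the two intensities is $1+O(1/k)$ on $(0,\infty)$, a set of mass $O(k)$. It is $1+O(k^{-1/2})$ on $(-k^{-1/4},0)$, a set of mass $O(k^{3/4})$. The squared Hellinger distance between the intensities, and hence between the Poisson processes, is therefore $O(k^{-1/4})$.

The change of location between the two samples is a rescaling of the data, which leaves $Z_n$ invariant. By Lemma 2(i), the two values of $L_n$ agree up to $o(k^{-1/2})$ after this rescaling. The limit is thus $\mathcal N(t\mu(\rho),v)$ in the local model.

For $t=0$, the same argument applies with either sign in the hazard rate and with $e^{\rho s(k)}=1/k$. Finally, under $P_{n,t\phi_-}$, subtracting the constant $\Phi_n(0)/(\gamma\sqrt k)$ from the $S_i$ makes their intensity equal to that under $P_{n,0}$ beyond a point of order $k^{-1/2}$. The two intensities have ratio $1+O(k^{-1/2})$ between $-k^{-1/4}$ and that point, so the same comparison gives the limit $\mathcal N(0,v)$. ∎

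**Proof of Theorem 3.** (i) Let $\mathcal B(z)=\prod_{i=0}^N(z-1+\rho_i)/(z-\rho_i)$, so that $|1/\mathcal B(b)|=|\Pi|$. The function

$$g(z)=\frac{1-\mathcal B(z)/\mathcal B(b)}{z-b}$$

agrees with $m$ at the points $1-\rho_i$, and is a linear combination of the corresponding reproducing kernels $1/(z-\rho_i)$. It is therefore the interpolant of minimal norm.

If $b<1/2$, then $m\in\mathcal H$, $\|m\|^2=1/(1-2b)$, and $g$ is an orthogonal projection of $m$. Since $|\mathcal B|=1$ on the boundary line,

$$\|g\|^2=\|m\|^2-\|m-g\|^2=\frac{1-\Pi^2}{1-2b}.$$

The minimal squared norm is a fixed quadratic form in the values $1/(1-\rho_i-b)$. It is thus a rational function of $b$, and the formula extends to all $b<1$.

(ii) By the identity theorem, an admissible $g$ must be equal to $1/(z-b)$. This function belongs to $\mathcal H$ if and only if $b<1/2$. ∎

**Proof of Theorem 4.** Put $\zeta=2z-1$, $G(\zeta)=g(z)/2$ and $f(\zeta)=1/(\zeta-2b+1)-G(\zeta)$. Then $G\in H^2$ and $\|g\|^2=2\|G\|_2^2$. The constraints in (2) become $f(1)=0$ and $|f|\le\delta$ on $[1,\infty)$, where $\delta=\varepsilon/2$.

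(i) Here $f\in H^2$, and $1/(\zeta+x)$ is the reproducing kernel at $x$. Hence

$$\|G\|_2^2=\frac1{2x}-2f(x)+\|f\|_2^2 .$$

Writing $\mathcal S$ for the supremum in Lemma 3 with $\iota=0$ and $f(1)=0$, we obtain

$$v^{(D)}-V(\varepsilon)=2\gamma^2\sup_{N\ge0}\{2\delta\,\mathcal S(N)-\delta^2N^2\}.$$

Bounded values of $N$ contribute $O(\delta)$, which is negligible with respect to $\delta^{2\omega/(1+\omega)}$. We may thus replace $\mathcal S(N)$ by its equivalent $\alpha N^{1-\omega}$, where $\alpha=2^{-\omega}C(x)^{-(1-\omega)/2}$. The maximum is then reached when $(\delta N)^{1+\omega}=(1-\omega)\alpha\delta^\omega$, and it equals $(\delta N)^2(1+\omega)/(1-\omega)$. This is the stated formula.

(ii) We first prove the lower bound. By density, it is enough to consider a rational $G\in H^2$ with $|G-1/\zeta|\le\varepsilon\le1$ on $[1,\infty)$. The function

$$u=\log|1-\zeta G|+\operatorname{Re}(\zeta G)$$

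is subharmonic and bounded above. On the imaginary axis, $u\le|\zeta G|^2/2$, because $\log(1+t)\le t$. On the slit, $u\le\log\varepsilon+1+2\zeta$.

Apply Poisson's inequality at an arbitrary point $x'\in(0,1/2)$ of the slit half-plane. One has $(1-\omega(x'))\eta^2p_{x'}(\eta)\le x'/\pi$, and the right kernel in (6) is at most $2x'/(\pi\cosh2y)$. Therefore

$$u(x')\le x'\|G\|_2^2+\omega(x')\log\varepsilon+Mx',$$

where $M$ is an absolute constant. Since $u(x')=O(x'^2)$, dividing by $x'$ and letting $x'\to0$ gives $\|G\|_2^2\ge(2/\pi)\log(1/\varepsilon)-M$.

For the upper bound, let $\cosh(\tau\pi/2)=4/\varepsilon$ and

$$G(\sin w)=\frac1{\sin w}\Big(1-\frac{\cosh\{\tau(\pi/2-w)\}}{\cosh(\tau\pi/2)}\Big).$$

Then $G\in H^2$ and $|f|\le\varepsilon/4$ on $[1,\infty)$. At $w=iy$, the term in parentheses has squared modulus at most $2(1-\cos\tau y)$. An integration by parts yields

$$\|G\|_2^2\le\frac1\pi\int_{\mathbb R}\frac{(1-\cos\tau y)\cosh y}{\sinh^2y}\,dy=\frac\tau\pi\int_{\mathbb R}\frac{\sin\tau y}{\sinh y}\,dy=\tau\tanh\frac{\pi\tau}2\le\frac2\pi\log\frac8\varepsilon .$$

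Adding $2f(1)/(\zeta+1)$ to $G$ enforces the constraint at $\zeta=1$, keeps $|f|\le\varepsilon/2$, and changes $\|G\|_2$ by $O(\varepsilon)$. This proves (ii).

(iii) On the imaginary axis, $1/(\zeta-x)$ is orthogonal to $H^2$, so that $\|G\|_2^2=\|f\|_2^2-1/(2x)$. The function $f/\delta$ belongs to the class $\iota=1$, with

$$\ell(f/\delta)=\frac1{2x(1-x^2)\delta}.$$

The constraints in Lemma 3 are preserved under multiplication by a scalar in $[0,1]$. Hence the least value of $\|f/\delta\|_2^2$ compatible with a given $\ell$ is equivalent to $C(x)(2^\omega\ell)^{2/(1-\omega)}$ as $\ell\to\infty$. It follows that

$$\inf\|f\|_2^2\sim C(x)\{2x(1-x^2)\}^{-\frac2{1-\omega}}(2/\delta)^{\frac{2\omega}{1-\omega}},$$

which is the result. ∎

**Proof of Theorem 5.** Put $\zeta=x(2z-1)$ and $f(\zeta)=g(z)$. Then $f\in H^2$ and $\|g\|^2=\|f\|_2^2/(2x)$. The constraints in (2) become $f(x)=1$ and $|f|\le\varepsilon$ on $[1,\infty)$. Apply Lemma 3 with $\iota=0$ to $f/\varepsilon$, for which $\ell=1/\varepsilon$. As in the previous proof,

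$$\inf\|f\|_2^2\sim C(x)(2/\varepsilon)^{2\omega/(1-\omega)},$$

and multiplying by $\gamma^2/(2x)$ gives the result. ∎
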